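# A Dichotomy for Representing Relational Algebra with Knowledge Hypergraph Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReAlE model for knowledge hypergraphs was designed to represent relational algebra. Its known guarantees are one-sided for projection, union and difference, and they do not cover joins. We determine on which data the whole algebra can be represented in subpolynomial dimension. For a class of knowledge hypergraphs closed under deleting entities, there are only two possibilities. If the class is *monadically dependent*, one entity embedding of dimension $n^{o(1)}$ represents any fixed finite set of queries, of any arity and nesting depth, with no misclassified tuple. Otherwise a single query needs dimension $\Omega(\sqrt n/\log n)$. The same dichotomy holds for canonical polyadic embeddings. The upper bound comes from a new normal form: on a monadically dependent class, every query is a union of $n^{o(1)}$ acyclic joins of unary functions, and it is uniformly approximated by a short signed sum of such joins.

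## 1. Introduction

A *knowledge hypergraph* records facts as tuples of entities of any arity. An embedding model assigns a vector to each entity and decides a tuple from the vectors of its arguments. Many relations are derived from others by relational algebra, so a model should be able to represent the derived relations together with the stored ones. Fatemi et al. (2021) made this a design goal and introduced ReAlE. They proved that it represents renaming and selection exactly. For projection, union and difference they obtained inequalities between scores, which do not guarantee that the derived relation is classified correctly. They did not treat Cartesian product, and hence did not treat joins.

An example shows that some restriction is necessary. Let $route(F,X,Y)$ state that flight $F$ goes from airport $X$ to airport $Y$. Each flight has one origin and one destination, and two ReAlE windows suffice to represent this relation (Section 4). Its projection
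$$connected(X,Y)\leftrightarrow\exists F\; route(F,X,Y)$$
can be any graph on $m$ airports, using at most $m^2$ flights. A counting argument shows that it can require $\Omega(m/\log m)$ windows. One projection can therefore raise the dimension from a constant to a polynomial in the number of entities.

The example works because the data can encode an arbitrary graph. We prove that this is the only obstruction. Classes in which no first-order formula encodes all graphs, even after entities are labeled with types, are called *monadically dependent*. They include sparse data, such as hypergraphs with planar or bounded-degree co-occurrence graphs. They also include dense data, such as relations definable from a linear order or a taxonomy.

We make three contributions.

1. A *normal form* for queries on monadically dependent classes of any arity, in terms of $n^{o(1)}$ simple joins (Theorem 1).
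2. A *representation theorem*. On these classes, ReAlE represents all of relational algebra in dimension $n^{o(1)}$, and the known score inequalities become equalities up to an arbitrarily small relative error (Theorem 2 and Corollary 3).
3. A *converse*. On every other class closed under deleting entities, some query needs dimension $\Omega(\sqrt n/\log n)$ (Theorem 4). Moreover, no single subpolynomial function can replace $n^{o(1)}$ in the upper bound (Theorem 6).

## 2. Related Work

Earlier work falls into four groups.

**Embeddings of rules and queries.** Hamilton et al. (2018) answer conjunctive queries exactly with dimension equal to the number of entities. Ren et al. (2020) identify union as an obstacle for box embeddings. Gutiérrez-Basulto and Schockaert (2018) and Bourgaux et al. (2024) study which rules geometric models capture. Bhattacharjee and Dasgupta (2020) bound the dimension needed for one binary relation. These works do not characterize the data on which all queries have low dimension.

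**Sketches and sign rank.** Harms et al. (2022) introduced sketches for first-order formulas with two free variables. Esperet et al. (2022) showed that a subgraph-closed graph class has such sketches of constant size exactly when it has bounded expansion. Their sketches use equality tests, as our joins do. Our result concerns the subpolynomial threshold and allows dense classes and arbitrary arities. Our lower bounds count sign patterns, following Alon et al. (1985).

**Monadic dependence.** The notion is due to Baldwin and Shelah (1985). Dreier et al. (2026a) proved that monadically dependent graph classes have almost linear neighborhood complexity. Combined with orders of low crossing number (Welzl, 1988; Alon et al., 2016), this already gives subpolynomial sign rank for queries with *two* free variables on *graphs*. It is the closest earlier result to our upper bound. Dreier et al. (2026b,c) then obtained merge-width decompositions and tractable model checking for binary relations, and the first of these papers leaves higher arities to future work. Our Lemma A.3 adapts the short proof of the neighborhood bound by Duron et al. (2026). Our converse starts from a theorem of Braunfeld and Laskowski (2026).

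**Quantifier elimination.** On classes of bounded expansion, Dvořák et al. (2013) rewrite first-order formulas without quantifiers, using unary functions. Theorem 1 can be seen as a counterpart for all monadically dependent classes, with $n^{o(1)}$ terms.

**Present work.** We allow any arity in both the data and the queries. The main new step, Lemma A.7, shows that a definable function of several entities agrees with a function of just one of them on an $n^{-o(1)}$ fraction of any distribution. This reduces a query to joins that ReAlE can evaluate with two windows each.

## 3. Definition and Notation

Fix a finite set of relation symbols with fixed arities. A knowledge hypergraph $H$ consists of a finite entity set $\mathcal E$ and a set of true tuples for each symbol. We write $n=|\mathcal E|$ and assume $n\ge2$. Classes $\mathcal C$ of knowledge hypergraphs are closed under isomorphism. A class is *hereditary* if it is closed under deleting an entity together with the tuples that contain it.

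A *query* $q$ of arity $k\ge1$ is an expression built by renaming, equality selection, projection, union, difference and Cartesian product. We allow $\mathcal E$ as a base relation, so queries are equivalent to first-order formulas (Codd, 1972). The answer is $q(H)\subseteq\mathcal E^k$. Put $\chi_q(\bar x)=1$ if $\bar x\in q(H)$ and $\chi_q(\bar x)=-1$ otherwise. Selection by a constant is treated as fixing an argument of a query.

A *typing* of $H$ adds finitely many arbitrary unary relations, called *types*. A formula $\beta(\bar X;\bar Y)$, which may mention types, *encodes* a bipartite graph $G$ in $\mathcal C$ if some typing of some $H\in\mathcal C$ contains tuples $\bar x_a,\bar y_b$, indexed by the two sides of $G$, such that $\beta(\bar x_a;\bar y_b)$ holds exactly when $ab$ is an edge. The class is *monadically dependent* if no formula encodes all finite bipartite graphs. Examples include nowhere dense classes (Adler and Adler, 2014) and classes of bounded merge-width (Dreier and Toruńczyk, 2025). Types occur only in this definition and in proofs. Queries do not use them.

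A ReAlE model has $n_w$ windows of size $w$ and dimension $d=wn_w$. An entity $x$ has a vector $\mathbf x\in[0,1]^d$. A relation $r$ of arity $k$ has a matrix $\mathbf r\in\mathbb R^{k\times d}$ and biases $b_r^j$. With $\sigma(z)=1/(1+e^{-z})$, the score is
$$\phi(r(x_1,\dots,x_k))=\frac1{n_w}\sum_{j=0}^{n_w-1}\sigma\Big(b_r^j+\sum_{i=1}^k\sum_{l=0}^{w-1}\mathbf x_i[jw+l]\,\mathbf r[i][jw+l]\Big).\tag{1}$$

A model *separates* $q$ on $H$ if, for some threshold $\tau$, we have $\phi(q(\bar x))>\tau$ exactly when $\bar x\in q(H)$. Our lower bounds apply to this weak requirement.

Our upper bounds meet a stronger one. Let $Q$ be a set of queries and let $0<\gamma<1$. An entity embedding is *$\gamma$-faithful for $Q$ with scale $\kappa>0$* if every $q\in Q$ has relation parameters satisfying
$$\big|\phi(q(\bar x))-\tfrac12-\kappa\chi_q(\bar x)\big|\le\gamma\kappa\qquad\text{for all }\bar x.\tag{2}$$
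The entity vectors are shared by all the queries, and the threshold $1/2$ separates each of them.

## 4. Proposed Method

We first identify relations that are cheap for ReAlE, and then assemble queries from them. A *tree join* of arity $k$ is a relation
$$P=\{\bar x\in\mathcal E^k:\ x_1\in X,\ \ f_i(x_i)=g_i(x_{p(i)})\text{ for }i=2,\dots,k\},\tag{3}$$
where $X\subseteq\mathcal E$, $p(i)<i$, and $f_i,g_i$ are arbitrary partial functions from $\mathcal E$ to $\mathcal E$. An equation between partial functions always asserts that both sides are defined. The relations $\emptyset$ and $\mathcal E^k$ are tree joins, and so is $route$.

A tree join can be written as one linear equation. Number the entities $1,\dots,n$. Give $f_i$ the value $0$, and $g_i$ the value $n+1$, wherever they are undefined. Let $\delta_1=\mathbf 1[x_1\notin X]$ and $\delta_i=f_i(x_i)-g_i(x_{p(i)})$ for $i\geq 2$. Collecting terms by argument gives integer-valued functions $h_i$ with
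$$\Delta_P(\bar x):=\sum_{i=1}^k(n+2)^{i-1}\delta_i=\sum_{i=1}^kh_i(x_i).\tag{4}$$
Since $|\delta_i|\le n+1$, the integer $\Delta_P(\bar x)$ is zero exactly when $\bar x\in P$.

A window of size at least $k$ can compute any affine function of $\Delta_P$ inside its sigmoid. Its $i$th entity coordinate stores $h_i(x)$, rescaled to $[0,1]$. Row $i$ of the relation matrix reads only that coordinate, and the weight and bias undo the rescaling. For $\varepsilon=\pm1$ and $K>0$, two windows then compute
$$\sigma\big(\varepsilon K(\Delta_P+\tfrac12)\big)+\sigma\big(-\varepsilon K(\Delta_P-\tfrac12)\big),\tag{5}$$
which is within $2e^{-K/2}$ of $1+\varepsilon\mathbf 1_P$.

It therefore suffices to approximate each query by a short signed sum of tree joins.

## 5. Theoretical Analysis

This section states the normal form, the resulting embeddings, and the converse. The proofs are in Appendix A. The $o(1)$ terms depend only on the class, the queries and $\gamma$.

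### 5.1 A Normal Form for Queries

**Theorem 1 (Tree joins).** *Let $\mathcal C$ be monadically dependent, let $q$ be a query, and let $0<\gamma<1$. For every $H\in\mathcal C$:*

*(a) $q(H)$ is a union of $n^{o(1)}$ tree joins;*

*(b) there are tree joins $P_j$ and real numbers $c_j$ with $\sum_j|c_j|\le n^{o(1)}$ such that $\big|\mathbf 1_{q(H)}-\sum_jc_j\mathbf 1_{P_j}\big|\le\gamma$ at every tuple.*

The query may contain any nesting of projections and differences, and its joins may be cyclic.

### 5.2 Representing Relational Algebra with ReAlE

**Theorem 2 (Representation).** *Let $\mathcal C$ be monadically dependent, let $Q$ be a finite set of queries, and let $0<\gamma<1$. Every $H\in\mathcal C$ has a ReAlE entity embedding that is $\gamma$-faithful for $Q$, with*
$$d\le n^{o(1)},\qquad\kappa\ge n^{-o(1)},$$
*and window size equal to the largest arity in $Q$. The same embedding is $\gamma$-faithful for all queries obtained from $Q$ by fixing arguments to constants. If $\mathcal C$ is a graph class of bounded merge-width, then $d$ and $1/\kappa$ are at most $(\log n)^{O(1)}$.*

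The last case includes graph classes of bounded expansion or bounded twin-width. The set $Q$ can also grow slowly with $n$. Each $H$ then has a single embedding of dimension $n^{o(1)}$, and every query is represented once $n$ is large enough.

Equation (2) immediately gives the following identities.

**Corollary 3 (Operations on scores).** *Write $a\approx b$ for $|a-b|\le2\gamma\kappa$. In Theorem 2, whenever the queries involved belong to $Q$,*
$$\begin{aligned}
\phi((\exists Y\,q)(\bar x))&\approx\max\nolimits_y\phi(q(\bar x,y)),\\
\phi((q\cup r)(\bar x))&\approx\max\{\phi(q(\bar x)),\ \phi(r(\bar x))\},\\
\phi((q\setminus r)(\bar x))&\approx\min\{\phi(q(\bar x)),\ 1-\phi(r(\bar x))\},\\
\phi((q\times r)(\bar x,\bar y))&\approx\min\{\phi(q(\bar x)),\ \phi(r(\bar y))\}.
\end{aligned}$$

True and false scores differ by at least $2(1-\gamma)\kappa$, so these errors can be made an arbitrarily small fraction of the gap. The first three identities are two-sided versions of the inequalities of Fatemi et al. (2021). Their inequalities hold for arbitrary entity vectors, whereas ours use vectors chosen for $H$ and $Q$.

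### 5.3 When Relational Algebra Cannot Be Represented

**Theorem 4 (Lower bound).** *Let $\mathcal C$ be hereditary and not monadically dependent. There are a query $q$ and a constant $c>0$ with the following property. For every sufficiently large $n$, some $H\in\mathcal C$ has at most $n$ entities, and every ReAlE model that separates $q$ on $H$ has at least $c\sqrt n/\log n$ windows.*

This holds for any window size and real precision, even if the entity vectors are chosen for $q$ alone. Together with Theorem 2, it gives our main result.

**Corollary 5 (Dichotomy).** *For a hereditary class $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is monadically dependent.*
2. *For every $\gamma\in(0,1)$, every finite set of queries has $\gamma$-faithful ReAlE embeddings of dimension $n^{o(1)}$ on $\mathcal C$.*
3. *Every query can be separated on $\mathcal C$ in dimension $o(\sqrt n/\log n)$.*

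The upper bound cannot be improved uniformly over these classes.

**Theorem 6 (Sharpness).** *For every function $g(n)=n^{o(1)}$, there is a hereditary, monadically dependent graph class on which separating the edge relation requires more than $g(n)$ windows for infinitely many $n$.*

### 5.4 Representing Relational Algebra with Other Models

In m-CP (Fatemi et al., 2020), an entity has one vector $\mathbf x^{(i)}\in\mathbb R^d$ for each position $i$. The score is $\sum_j\mathbf r[j]\prod_i\mathbf x_i^{(i)}[j]$.

**Theorem 7 (Other scoring functions).** *Under the assumptions of Theorem 2, m-CP has a shared entity embedding of dimension $n^{o(1)}$ in which the score of every $q\in Q$ is within $\gamma$ of $\chi_q$ everywhere. Under the assumptions of Theorem 4, the bound $d=\Omega(\sqrt n/\log n)$ holds for every model whose score is a fixed polynomial of bounded degree in $O(d)$ parameters per entity and $O(d)$ further parameters.*

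Thus m-CP obeys the same dichotomy. The lower bound also covers HypE, by treating its position-dependent entity vectors as free parameters.

### 5.5 Generalization

Fatemi et al. (2021) hypothesized that representing relational algebra helps a model generalize. The following is a precise statement in that direction.

**Corollary 8 (Sample size).** *Let $\mathcal C$ be monadically dependent and let $q$ be a query. Fix the number of windows given by Theorem 2 for $Q=\{q\}$. For $H\in\mathcal C$, draw $(n^{1+o(1)}+\ln(1/\delta))/\epsilon$ independent tuples from any distribution and label them by $q(H)$. Some ReAlE model with this many windows fits the sample. With probability at least $1-\delta$, every such model has error at most $\epsilon$.*

The sample size is almost linear for every fixed arity. The learner needs the number of windows, but neither the query nor the stored relations.

## 6. Conclusion

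On hereditary classes of knowledge hypergraphs, monadic dependence is exactly the condition under which ReAlE and m-CP represent relational algebra in subpolynomial dimension. On all other hereditary classes, they need polynomial dimension. These are results about the existence of embeddings, and we do not show that gradient descent finds them. We also leave open whether the exponent $1/2$ in Theorem 4 can be raised, and which hereditary classes admit constant dimension for each query.

## A. Theoretical Analysis

Section A.1 proves the normal form, Section A.2 builds the ReAlE embeddings, and Section A.3 proves the lower bounds. Section A.4 treats other models and generalization. We use the following four published results.

**Fact 1 (Jiang, 2011).** For every $\epsilon>0$ there is an $r$ such that, for every $t$, every graph with $m$ vertices and at least $m^{1+\epsilon}$ edges, with $m$ sufficiently large, contains a subdivision of $K_t$ whose paths have length at most $r$.

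**Fact 2 (Eshel and Kaplan, 2021, Theorem 14).** Suppose that $\beta(X;\bar Y)$ has bounded VC dimension on a class of structures. Then there is a formula $\psi(\bar Y;\bar Z)$ with the following property. For every structure in the class, every finite set $B$ of at least two tuples, and every element $x$, some concatenation $\bar z$ of members of $B$ satisfies $\beta(x;\bar y)\leftrightarrow\psi(\bar y;\bar z)$ for all $\bar y\in B$.

**Fact 3 (Braunfeld and Laskowski, 2026, Definition 3.15 and Theorem 3.17).** Let $\mathcal C$ be hereditary and not monadically dependent. There is a structure $M$ whose finite induced substructures belong to $\mathcal C$, together with an existential formula $\beta(\bar X,\bar Y,Z)$ with parameters $\bar p$ from $M$, tuples $\bar d_s$ for $s\in\mathbb Q$, and elements $c_{st}$ for $s<t$, such that
$$\beta(\bar d_s,\bar d_t,c_{st}),\qquad\neg\beta(\bar d_u,\bar d_t,c_{st})\ \text{ for }u<s,\qquad\neg\beta(\bar d_s,\bar d_v,c_{st})\ \text{ for }v>t.$$
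This is their theorem applied to the universal theory of $\mathcal C$, which is not monadically NIP by compactness.

**Fact 4 (Warren, 1968; see Goldberg and Jerrum, 1995).** A list of $s$ real polynomials of degree at most $D\ge1$ in $v$ variables has at most $(8eDs)^v$ sign patterns, zeros included.

### A.1 A Normal Form for Queries

Throughout this section, $\mathcal C$ is monadically dependent and $H\in\mathcal C$. A relation or partial function is *definable* if a formula defines it in some typing of $H$.

All statements are uniform in the following sense. The objects in a conclusion are defined, after adding types, by formulas from a finite list that depends only on $\mathcal C$ and the formulas in the hypothesis. Different objects may use different types. Each formula that we build combines only a bounded number of earlier objects.

A quantity is *small* if it is at most $n^{o(1)}$. The bound may depend on $\mathcal C$, the given formulas, and any small bounds in the hypothesis. It may not depend on $H$, the typing, or a probability distribution. A positive number is *noticeable* if its reciprocal is small. In particular, we may condition a bounded number of times on events of noticeable probability. These events need not be definable.

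#### A.1.1 Counting indistinguishable entities

The first lemma is the isolation technique of Valiant and Vazirani (1986), used in this setting by Dreier et al. (2024).

**Lemma A.1 (Isolation).** *Let $S(\bar x,z)$ be definable, and put $S(\bar x)=\{z:S(\bar x,z)\}$.*

*(a) If $\bar x$ is random and $S(\bar x)$ is always nonempty, then some definable $f$ satisfies $f(\bar x)\in S(\bar x)$ with probability at least $1/(8+8\log_2n)$.*

*(b) If $(\bar x,z)$ is a random member of $S$ and always $|S(\bar x)|\le T$, then some definable $f$ satisfies $f(\bar x)=z$ with probability at least $1/(4T)$.*

**Proof.** Form a type $U$ by including each entity independently with probability $p$. Let $f(\bar x)$ be the unique element of $S(\bar x)\cap U$, when there is exactly one.

For (a), choose $j$ such that $2^j\le|S(\bar x)|<2^{j+1}$ with probability at least $1/(1+\log_2n)$, and take $p=2^{-j-2}$. A set whose size $s$ lies in this range meets $U$ exactly once with probability at least $sp(1-sp)\ge1/8$.

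For (b), take $p=1/(2T)$. Then $S(\bar x)\cap U=\{z\}$ with probability at least $p(1-Tp)=1/(4T)$. In both cases, fix a $U$ that does at least as well as the average. ∎

**Lemma A.2 (Few value tuples).** *Let $f_1,\dots,f_e$ be a fixed number of definable unary functions that map a set $X$ into a nonempty set $A$. Then $(f_1,\dots,f_e)$ takes at most $|A|\,n^{o(1)}$ values on $X$.*

**Proof.** The case $e=1$ is trivial. For $e=2$, let $G$ be the simple graph on $A$ whose edges are the pairs $\{f_1(x),f_2(x)\}$ with $x\in X$ and $f_1(x)\ne f_2(x)$. The number of values is at most $2|E(G)|+|A|$. Choose one witness $x$ for each edge. By putting some of these witnesses in a type, we can define any subgraph of $G$ with one fixed formula.

Suppose that the bound fails. Then for some $\epsilon>0$ there are instances with $n\to\infty$ and $|E(G)|\ge|A|n^\epsilon\ge|A|^{1+\epsilon}$. This forces $|A|\to\infty$. By Fact 1, these graphs contain subdivisions of arbitrarily large cliques, with paths of length at most a fixed $r$.

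Given a bipartite graph, identify its vertices with branch vertices and keep only the paths corresponding to its edges. Mark the branch vertices with a type. The formula "there is a path of length at most $r$ with no internal branch vertex" encodes the given graph. This contradicts monadic dependence.

For $e>2$, let $X'\subseteq X$ contain one entity for each value of $(f_1,\dots,f_{e-1})$. By induction, $|X'|\le|A|n^{o(1)}$. Let $F(x)$ be the member of $X'$ with the same value as $x$. This function is definable using the type $X'$. Apply the case $e=2$ to $F$, $f_e$ and the set $A\cup X'$. ∎

For a relation $R(x,\bar y)$ with $\bar y$ of length $\ell\ge1$, write $x\sim_Ax'$ if $R(x,\bar y)\leftrightarrow R(x',\bar y)$ for all $\bar y\in A^\ell$. The next proof is that of Duron et al. (2026), with tuples as parameters.

**Lemma A.3 (Few classes).** *If $R$ is definable and $A\ne\emptyset$, then $\sim_A$ has at most $|A|\,n^{o(1)}$ classes.*

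**Proof.** We may assume $|A|\ge2$. By monadic dependence, the formula defining $R$ has bounded VC dimension over all typings of members of $\mathcal C$. Apply Fact 2 with $B=A^\ell$. For a fixed $e$, every $x$ has a *code* $\bar a\in A^e$, meaning that $R(x,\bar y)\leftrightarrow\psi(\bar y;\bar a)$ for all $\bar y\in A^\ell$. Being a code of $x$ is definable using the type $A$.

Draw $x$ uniformly from a set $X$ of class representatives. Apply Lemma A.1(a) $e$ times, conditioning on success each time. At step $j$, use the relation "$(f_1(x),\dots,f_{j-1}(x),z)$ extends to a code of $x$". We obtain definable $f_1,\dots,f_e$ that give a code for a noticeable fraction of $X$. Distinct representatives have distinct codes, so Lemma A.2 gives the bound. ∎

#### A.1.2 Splitting off one argument

The next lemma is a definable version of a partition tree with few crossings (Welzl, 1988). Nested partitions into classes over subsets also appear in Dreier et al. (2026b).

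**Lemma A.4 (Hierarchy).** *Let $R(x,\bar y)$ be definable, and let $\nu$ be a distribution on the tuples $\bar y$. There are definable total functions $\rho_0,\dots,\rho_L:\mathcal E\to\mathcal E$, with $L=O(\log n)$, such that:*

1. *$\rho_0$ is constant, $\rho_L$ is the identity, and $\rho_s\circ\rho_t=\rho_s$ for $s\le t$.*
2. *Call $(t,u)$ a switch of $\bar y$ if $1\le t\le L$, $u\in\rho_t(\mathcal E)$, and the truth values of $R(u,\bar y)$ and $R(\rho_{t-1}(u),\bar y)$ differ. The expected number of switches of $\bar y\sim\nu$ is small.*

**Proof.** Let $L=\lceil\log_2n\rceil+1$, and draw a sequence of independent tuples from $\nu$. For $1\le t<L$, let $A_t$ contain the entries of the first $2^t$ tuples. Let $\rho_t(x)$ be the least-numbered entity in the $\sim_{A_t}$-class of $x$. This function is definable from the two types $A_t$ and $\rho_t(\mathcal E)$, without reference to the numbering. Let $\rho_0$ map every entity to the first one, and let $\rho_L$ be the identity.

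The sets $A_t$ increase, so property 1 holds. Lemma A.3 gives $|\rho_t(\mathcal E)|\le2^tn^{o(1)}$ for $1\le t<L$, and the same bound is trivial for $t=L$.

Let $D(x,x')$ be the $\nu$-probability that $R(x,\bar y)$ and $R(x',\bar y)$ differ. Put $\lambda=\ln(2Ln^2)$. A pair with $D(x,x')>\lambda2^{-t}$ is $\sim_{A_t}$-equivalent with probability at most $e^{-\lambda}$. By a union bound, some sample satisfies
$$D(u,\rho_t(u))\le\lambda2^{-t}\qquad\text{for all }u\text{ and }0\le t<L.$$
The case $t=0$ holds because $\lambda\ge1$. For this sample, the expected number of switches at level $t$ is at most $|\rho_t(\mathcal E)|\,\lambda2^{-(t-1)}$, which is small. Sum over the $L$ levels. ∎

**Lemma A.5 (Splitting).** *Let $(x,\bar y)$ be a random member of a definable relation $R$. There are definable partial functions $g$ and $h$ such that:*

1. *for all $x',\bar y'$, the equation $g(x')=h(\bar y')$ implies both $R(x',\bar y')$ and $R(h(\bar y'),\bar y')$;*
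2. *$g(x)=h(\bar y)$ with noticeable probability.*

**Proof.** Apply Lemma A.4 to the distribution of $\bar y$, and let $\rho_{L+1}$ be the identity. Choose a small $T\ge1$ such that $\bar y$ has at most $T$ switches with probability at least $1/2$. Put $M_0(\bar y)=\rho_0(\mathcal E)$ and, for $1\le t\le L+1$,
$$M_t(\bar y)=\{\rho_t(x'):\ R(x',\bar y)\text{ and }R(\rho_{t-1}(x'),\bar y)\text{ differ}\}.$$
Each relation $u\in M_t(\bar y)$ is definable, and $M_{L+1}(\bar y)=\emptyset$.

Suppose that $t\ge1$ and that $x'$ witnesses $\rho_t(x')\in M_t(\bar y)$. The truth value changes somewhere along $\rho_{t-1}(x'),\dots,\rho_L(x')$. Hence there is a switch $(s,u)$ with $s\ge t$ and $\rho_t(u)=\rho_t(x')$. It follows that, if $\bar y$ has at most $T$ switches, then $|M_t(\bar y)|\le T$ for every $t$.

For each outcome, consider the largest $t$ with $\rho_t(x)\in M_t(\bar y)$. Fixing a most frequent value of $t$, we find that the following event has probability at least $1/(2L+2)$:
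$$|M_t(\bar y)|,\,|M_{t+1}(\bar y)|\le T,\qquad\rho_t(x)\in M_t(\bar y),\qquad\rho_{t+1}(x)\notin M_{t+1}(\bar y).\tag{6}$$
On this event $R(\rho_t(x),\bar y)$ holds, by the last condition and $R(x,\bar y)$.

Choose independent random types $U$ and $U'$, each including every entity independently with probability $1/(2T)$. Define:

- $g(x')=\rho_t(x')$, provided $\rho_{t+1}(x')\in U'$;
- $h(\bar y')=u$, provided $M_t(\bar y')\cap U=\{u\}$, $R(u,\bar y')$ holds, and $M_{t+1}(\bar y')\cap U'=\emptyset$.

If $g(x')=h(\bar y')=u$, then $R(u,\bar y')$ holds and $\rho_{t+1}(x')\notin M_{t+1}(\bar y')$. Thus $R(x',\bar y')$ has the same truth value as $R(\rho_t(x'),\bar y')=R(u,\bar y')$. This proves property 1.

Now fix an outcome satisfying (6). With probability at least $1/(4T)$, the set $U$ meets $M_t(\bar y)$ exactly in $\rho_t(x)$. Independently, with probability at least $1/(4T)$, the set $U'$ contains $\rho_{t+1}(x)$ and avoids $M_{t+1}(\bar y)$. When both happen, $g(x)=h(\bar y)$. Averaging over $U$ and $U'$ proves property 2. ∎

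#### A.1.3 Reducing functions to one argument

**Lemma A.6 (No large Latin squares).** *Let $S(x,y,z,\bar v)$ be definable. Suppose that, for each $\bar v$, any two of $x,y,z$ determine the third in $S$. There is a constant $c$, depending only on $\mathcal C$ and the formula, such that no $\bar v$ and sets $X,Y$ of size $c$ satisfy $\exists z\,S(x,y,z,\bar v)$ for all $(x,y)\in X\times Y$.*

**Proof.** Such sets give a $c\times c$ table of values $z$ with no repetition in a row or column. Choose $s$ rows and $s$ columns uniformly at random. Two chosen cells in different rows and columns have equal entries with probability at most $1/(c-1)$. If $c>s^4+1$, some $s\times s$ subtable therefore has all its entries distinct.

Put any subset of these entries in a type $U$. The formula $\exists z\,(U(z)\wedge S(x,y,z,\bar v))$ then encodes any bipartite graph with sides of size $s$. Monadic dependence bounds $s$, and hence $c$. ∎

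**Lemma A.7 (One argument suffices).** *Let $f$ be a definable partial function of $k\ge1$ entities, and let $\bar y$ be a random tuple in its domain. There are an index $i$ and a definable unary partial function $g$ such that $f(\bar y)=g(y_i)$ with noticeable probability.*

**Proof.** We use induction on $k$. The case $k=1$ is trivial. For $k\ge2$, write the random tuple as $(x,y,\bar v)$ and put $z=f(x,y,\bar v)$.

*Step 1: pass to a relation as in Lemma A.6.* Apply Lemma A.5 to the graph of $f$, splitting off $x$. Condition on the resulting event $g_1(x)=h_1(y,z,\bar v)$, and put $x_1=g_1(x)$. By property 1 of that lemma, $(x_1,y,z,\bar v)$ belongs to the definable relation
$$S_1=\{(x',y',z',\bar v'):\ z'=f(x',y',\bar v'),\ \ x'=h_1(y',z',\bar v')\}.$$

Apply Lemma A.5 to this random member of $S_1$, now splitting off $y$. Condition on $g_2(y)=h_2(x_1,z,\bar v)$, and put $y_1=g_2(y)$. Then $(x_1,y_1,z,\bar v)$ belongs to
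$$S=\{(x',y',z',\bar v')\in S_1:\ y'=h_2(x',z',\bar v')\}.$$
The functions $f,h_1,h_2$ show that $S$ satisfies the hypothesis of Lemma A.6. Let $c$ be the resulting constant.

*Step 2: remove an argument.* Let $W$ be the projection of $S$ that omits $z'$. Apply Lemma A.5 to the random member $(x_1,y_1,\bar v)$ of $W$, splitting off $x_1$. Condition on $g_3(x_1)=h_3(y_1,\bar v)$, and put
$$X=\{x':g_3(x')=h_3(y_1,\bar v)\},\qquad Y=\{y':h_3(y',\bar v)=g_3(x_1)\}.$$
Then $x_1\in X$, $y_1\in Y$, and $X\times Y\times\{\bar v\}\subseteq W$. By Lemma A.6, either $|X|<c$ or $|Y|<c$. Condition on an alternative that has probability at least $1/2$.

The set $X$ is defined from $(y_1,\bar v)$ alone, and $Y$ from $(x_1,\bar v)$ alone. Apply Lemma A.1(b) and condition once more. Now either $x_1$ is a definable function of $(y_1,\bar v)$, or $y_1$ is a definable function of $(x_1,\bar v)$. In both cases, $z=f(x_1,y_1,\bar v)$ is a definable function of $k-1$ of these arguments.

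*Step 3: use induction.* With noticeable probability, $z$ equals a definable function of a single argument. That argument is $g_1(x)$, $g_2(y)$, or an entry of $\bar v$. Composition gives the required $g$. We have conditioned a bounded number of times, so the probability under the original distribution is noticeable. ∎

**Lemma A.8 (Short lists).** *Let $S(u,\bar y)$ be definable, with $\bar y$ of length $\ell\ge1$. Let $Y$ be any set of tuples such that each $\bar y\in Y$ has at most $T$ solutions $u$, where $T$ is small. There are definable unary partial functions $g_1,\dots,g_J$, with $J$ small, such that:*

1. *if $S(u,\bar y)$ and $\bar y\in Y$, then $u=g_j(y_i)$ for some $i,j$;*
2. *for each entity $y$, the defined values among $g_1(y),\dots,g_J(y)$ are distinct.*

**Proof.** Take the uniform distribution on the pairs $(u,\bar y)\in S$ with $\bar y\in Y$ that are not yet covered. Lemmas A.1(b) and A.7 give a function that covers a noticeable fraction of them. There are at most $n^{\ell+1}$ pairs, so a small number of repetitions covers them all. Finally, restrict each $g_j$ to the entities where its value differs from all earlier values. This restriction uses one extra type per function. ∎

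#### A.1.4 Proof of Theorem 1

We prove both parts for every definable relation $R$ of arity $k$. For $k\ge2$, we write $R(x,\bar y)$ with $x=x_k$ and $\bar y=(x_1,\dots,x_{k-1})$.

**Proof of (a).** We show by induction on $k$ that every distribution on $R$ gives noticeable probability to some tree join contained in $R$. For $k=1$, the relation $R$ is itself a tree join.

For $k\ge2$, apply Lemma A.5 and condition on $g(x)=h(\bar y)$. Apply Lemma A.7 and condition on $h(\bar y)=g'(y_i)$. This last equation defines a relation $R'$ of arity $k-1$. By induction, $R'$ contains a tree join $P'$ of noticeable probability. The conditions $\bar y\in P'$ and $g(x)=g'(y_i)$ define a tree join of noticeable probability, and Lemma A.5 shows that it lies inside $R$.

Apply this statement repeatedly to the uniform distribution on the uncovered tuples of $R$. Since $|R|\le n^k$, a small number of tree joins covers $R$. ∎

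**Proof of (b).** For $\omega:\mathcal E^k\to\mathbb R$, write $\omega(P)=\sum_{\bar x\in P}\omega(\bar x)$. We first prove the following claim by induction on $k$.

> If $\|\omega\|_1\le1$ and $|\omega(R)|\ge\gamma$ for a noticeable $\gamma$, then $|\omega(P)|$ is noticeable for some tree join $P$.

The case $k=1$ is immediate. For $k\ge2$, rescale so that $\|\omega\|_1=1$, and apply Lemma A.4 to the $\bar y$-marginal of $|\omega|$. For $t\ge1$, let $S_t^+$ consist of the pairs $(u,\bar y)$ such that $(t,u)$ is a switch of $\bar y$ and $R(u,\bar y)$ holds. Define $S_t^-$ in the same way with $\neg R(u,\bar y)$. Let $S_0=\{(u,\bar y)\in R:u\in\rho_0(\mathcal E)\}$. These relations are definable, and telescoping gives
$$\mathbf 1_R(x,\bar y)=\mathbf 1_{S_0}(\rho_0(x),\bar y)+\sum_{t=1}^L\big(\mathbf 1_{S_t^+}-\mathbf 1_{S_t^-}\big)(\rho_t(x),\bar y).$$
One of these relations $S$, at some level $t$, therefore satisfies
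$$\Big|\sum_{x,\bar y}\omega(x,\bar y)\,\mathbf 1_S(\rho_t(x),\bar y)\Big|\ge\gamma':=\frac{\gamma}{2L+1}.\tag{7}$$

By Markov's inequality, there is a small $T\ge1$ such that the set $Y$ of tuples with at most $T$ switches has marginal mass at least $1-\gamma'/2$. Each $\bar y\in Y$ has at most $T$ solutions to $S(u,\bar y)$. Take the functions from Lemma A.8 and put
$$\Phi(u,\bar y)=\mathbf 1_S(u,\bar y)\Big(1-\prod_{i=1}^{k-1}\Big(1-\sum_{j=1}^J\mathbf 1[u=g_j(y_i)]\Big)\Big).$$
Each inner sum is $0$ or $1$. Hence $0\le\Phi\le\mathbf 1_S$ everywhere, and $\Phi=\mathbf 1_S$ when $\bar y\in Y$. Replacing $\mathbf 1_S$ by $\Phi$ in (7) loses at most $\gamma'/2$.

Expand the product. This writes $\Phi$ as a sum of at most $(J+1)^{k-1}$ terms. Each term is $\pm\mathbf 1_S$ multiplied by between $1$ and $k-1$ indicators $\mathbf 1[u=g_j(y_i)]$. Use one of these equations to substitute for $u$ in the other factors. The term becomes
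$$\pm\,\mathbf 1[u=g_j(y_i)]\,\mathbf 1_{R'}(\bar y),$$
where $R'$ is definable and has arity $k-1$. For at least one term, $|\omega'(R')|$ is noticeable, where
$$\omega'(\bar y)=\sum_{x:\ \rho_t(x)=g_j(y_i)}\omega(x,\bar y).$$
Since $\|\omega'\|_1\le1$, induction gives a tree join $P'$ with $|\omega'(P')|$ noticeable. The conditions $\bar y\in P'$ and $\rho_t(x)=g_j(y_i)$ define a tree join $P$ with $\omega(P)=\omega'(P')$. This proves the claim.

Let $1/\Lambda$ be the lower bound that the claim gives for $R$ and $\gamma$. Let $\mathcal K$ be the convex hull of the functions $\pm\Lambda\mathbf 1_P$, over all tree joins $P$. Suppose that $\mathbf 1_R$ has distance greater than $\gamma$ from $\mathcal K$ in the maximum norm. The separating hyperplane theorem gives an $\omega$ with $\|\omega\|_1=1$ and
$$\omega(R)>\gamma+\Lambda\max_P|\omega(P)|.$$
In particular, $\omega(R)>\gamma$. The claim then makes the right side greater than $1$, contradicting $\omega(R)\le1$. So some member of $\mathcal K$ is within $\gamma$ of $\mathbf 1_R$, and its coefficients have total absolute value at most $\Lambda$. ∎

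### A.2 Representing Relational Algebra with ReAlE

**Proof of Theorem 2.** Let $w$ be the largest arity in $Q$. We have $\chi_q=2\cdot\mathbf 1_{q(H)}-\mathbf 1_{\mathcal E^k}$. By Theorem 1(b), there is one small $\Lambda\ge1$ such that each $q\in Q$ has a distribution on signed tree joins $(\varepsilon,P)$ with
$$\big|\chi_q-\Lambda\,\mathbb E[\varepsilon\mathbf 1_P]\big|\le\gamma/3\quad\text{everywhere}.\tag{8}$$
Any unused probability is assigned to the empty tree join.

Draw $N=\lceil18\Lambda^2\gamma^{-2}\ln(4n^w)\rceil$ independent samples. Hoeffding's inequality and a union bound over all tuples give a choice with
$$\Big|\chi_q-\frac\Lambda N\sum_{s=1}^N\varepsilon_s\mathbf 1_{P_s}\Big|\le\frac{2\gamma}3\quad\text{everywhere}.\tag{9}$$

Reserve $2N$ windows for each query, so that $n_w=2N|Q|$. In the windows of $q$, implement (5) for each $(\varepsilon_s,P_s)$, with $K=2\ln(6\Lambda/\gamma)$. In every other window, set the weights and bias of $q$ to zero, so that the output is exactly $1/2$. Then
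$$\phi(q(\bar x))=\frac12+\frac1{n_w}\Big(\sum_{s=1}^N\varepsilon_s\mathbf 1_{P_s}(\bar x)+\xi(\bar x)\Big),\qquad|\xi|\le2Ne^{-K/2}=\frac{N\gamma}{3\Lambda}.$$
Together with (9), this proves (2) for $\kappa=N/(\Lambda n_w)=1/(2\Lambda|Q|)$. Both $d=wn_w$ and $1/\kappa$ are small. To fix an argument to a constant, add its contribution in each window to the bias, as in Fatemi et al. (2021).

*Bounded merge-width.* Every small quantity above is bounded by a polynomial in $\log n$ and in the ratios $|E(G)|/|A|$ from Lemma A.2, for finitely many formulas. It suffices to bound these ratios by constants.

Discard the at most $|A|$ edges of $G$ whose witness is one of their endpoints. Split $\mathcal E$ randomly into two parts. Keep an edge if its endpoints lie in the first part and its witness in the second. Some split keeps at least one eighth of the remaining edges. The kept edges and their witnesses form a definable 1-subdivision, which has no 4-cycle.

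Bounded merge-width is preserved by definitions with types, and a class of bounded merge-width that excludes a complete bipartite subgraph has bounded expansion (Dreier and Toruńczyk, 2025). The subdivisions therefore have bounded expansion. By the definition of bounded expansion, the number of kept edges is $O(|A|)$. ∎

To let $Q$ grow, enumerate all queries, and let $Q_s$ consist of the first $s$. Choose $n_1<n_2<\cdots$ so that the dimension for $Q_s$ is at most $n^{1/s}$ whenever $n\ge n_s$. Use $Q_s$ for $n_s\le n<n_{s+1}$.

### A.3 When Relational Algebra Cannot Be Represented

**Lemma A.9 (Counting labelings).** *Fix $s$ tuples of arity $k$ on at most $m$ entities. ReAlE models with at most $n_w$ windows, of any size and with any threshold, label these tuples in at most*
$$\big(8e(kn_w+1)s\big)^{kmn_w+1}$$
*ways.*

**Proof.** Adding zero windows and adjusting the threshold preserves a labeling, so assume that there are exactly $n_w$ windows. Let $a_{ji}(x)$ be the contribution of entity $x$ at position $i$ to window $j$, including the bias when $i=1$. Put $u_{ji}(x)=e^{-a_{ji}(x)}$ and $t_j=\prod_iu_{ji}(x_i)$. Window $j$ outputs $1/(1+t_j)$. The score exceeds $\tau$ exactly when
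$$\sum_j\prod_{j'\ne j}(1+t_{j'})-\tau n_w\prod_j(1+t_j)>0.$$
This polynomial has degree at most $kn_w+1$ in the at most $kmn_w+1$ variables $u_{ji}(x)$ and $\tau$. Apply Fact 4. ∎

**Proof of Theorem 4.** We construct one query that encodes every $m\times m$ bipartite graph in a member of $\mathcal C$ with $O(m^2)$ entities. Comparing neighboring indices, as we do below, is a device from Braunfeld and Laskowski (2026).

Take the configuration of Fact 3. Write $\beta=\exists\bar W\,\vartheta$, where $\vartheta$ is quantifier-free and $\bar W$ has length $r$. Call the negative indices *rows* and the positive indices *columns*. For a row $s$ and a column $t$, let $\bar c_{st}$ consist of $c_{st}$ and witnesses for $\beta(\bar d_s,\bar d_t,c_{st})$.

For finite sets $S$ of rows and $T$ of columns, list in index order
$$\bar p,\qquad(\bar d_s)_{s\in S},\qquad(\bar d_t)_{t\in T},\qquad(\bar c_{st})_{s\in S,\,t\in T}.$$
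For given $|S|$ and $|T|$, there are finitely many possibilities for the atomic formulas, including equalities, that this list satisfies. Apply the product Ramsey theorem (Graham et al., 1990) for every pair of sizes up to $r+2$. It gives $m(r+2)$ rows and $m(r+2)$ columns on which these atomic formulas depend only on $|S|$ and $|T|$, whenever $|S|,|T|\le r+2$. We call this property *homogeneity*.

Divide the rows and the columns into $m$ consecutive blocks of size $r+2$ each. Let $s_i^-<s_i$ be the last two rows of block $i$, and let $t_j<t_j^+$ be the first two columns of block $j$. For $G\subseteq[m]\times[m]$, let $H_G$ be the substructure induced by the entries of these tuples:

- $\bar p$;
- the tuples $\bar d_s$ and $\bar d_t$ of all the selected rows and columns;
- all $\bar c_{st}$ with $s$ in block $i$, $t$ in block $j$, and $(i,j)\in G$.

Then $H_G\in\mathcal C$, and it has at most $Cm^2$ entities for a constant $C$. Treating the parameters as additional free variables, define
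$$q=\exists Z\,\big(\beta(\bar X,\bar Y,Z)\wedge\neg\beta(\bar X^-,\bar Y,Z)\wedge\neg\beta(\bar X,\bar Y^+,Z)\big).$$
We claim that $q$ holds in $H_G$ at the test tuple $(\bar d_{s_i},\bar d_{s_i^-},\bar d_{t_j},\bar d_{t_j^+},\bar p)$ exactly when $(i,j)\in G$.

If $(i,j)\in G$, take $Z=c_{s_it_j}$. The first conjunct holds because its witnesses belong to $H_G$. The other two hold because an existential formula that is false in $M$ remains false in a substructure.

Now let $(i,j)\notin G$, and suppose that $\vartheta(\bar d_{s_i},\bar d_{t_j},z,\bar w)$ holds with $z,\bar w$ in $H_G$. For $z$ and for each entry of $\bar w$, choose a tuple containing it from the list that defines $H_G$. Together with $s_i$ and $t_j$, these tuples involve at most $r+2$ rows and $r+2$ columns. The tuple chosen for $z$ cannot involve both row block $i$ and column block $j$.

Suppose that it does not involve row block $i$. Move $s_i$ to $s_i^-$. Move the at most $r$ other involved rows of that block, in order, into its first $r$ positions. Leave all remaining indices fixed. This map preserves order and blocks, and it does not move the tuple chosen for $z$. The corresponding image $\bar w'$ of $\bar w$ therefore lies in $H_G$, and homogeneity gives $\vartheta(\bar d_{s_i^-},\bar d_{t_j},z,\bar w')$. So $z$ violates the second conjunct of $q$.

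If the tuple for $z$ does not involve column block $j$, the symmetric argument moves $t_j$ to $t_j^+$ and shows that $z$ violates the third conjunct. This proves the claim.

The $m^2$ test tuples do not depend on $G$, and they involve only $O(m)$ entities. As $G$ varies, they receive all $2^{m^2}$ labelings. Suppose that at most $n_w\le m$ windows separate $q$ on every $H_G$. Lemma A.9 gives $m^2=O(mn_w\log m)$. Hence some $H_G$ needs $\Omega(m/\log m)$ windows. Take $m=\lfloor\sqrt{n/C}\rfloor$. ∎

**Proof of Theorem 6.** For each $i\ge3$ and all sufficiently large $n_i$, there is a graph $G_i$ with $n_i$ vertices, girth greater than $i$, and at least $n_i^{1+1/i}$ edges (Erdős, 1959). Let $\mathcal C$ consist of all subgraphs of the chosen graphs $G_i$.

Subdivisions of a triangle with paths of a given bounded length occur in only finitely many $G_i$. So $\mathcal C$ is nowhere dense, and therefore monadically dependent (Adler and Adler, 2014).

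The spanning subgraphs of $G_i$ label its edges in all possible ways. By Lemma A.9, one of them needs $\Omega(n_i^{1/i}/\log n_i)$ windows. Choose the $n_i$ increasing and large enough that this exceeds $g(n_i)$. ∎

### A.4 Other Models and Generalization

**Proof of Theorem 7.** Let $\theta$ be uniform on $[0,2\pi]$. Since $\Delta_P$ is an integer, $\mathbb E_\theta\cos(\theta\Delta_P)=\mathbf 1_P$. Substitute this into (8), and sample $(\varepsilon,P,\theta)$ jointly $N$ times. As in (9), some choice makes
$$\frac\Lambda N\sum_{s=1}^N\varepsilon_s\cos(\theta_s\Delta_{P_s})$$
approximate $\chi_q$ within $\gamma$ everywhere. By (4) and the angle addition formula, each cosine is a signed sum of $2^{k-1}$ products with one factor per argument. Each product uses one m-CP coordinate. Giving separate coordinates to the queries yields $d\le2^{w-1}N|Q|=n^{o(1)}$.

For the lower bound, consider the $m^2$ test tuples in the proof of Theorem 4. Their scores are polynomials of bounded degree in $O(md)$ variables. Fact 4 allows at most $2^{O(md\log m)}$ labelings, so $d=\Omega(m/\log m)$. ∎

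**Proof of Corollary 8.** Theorem 2 gives a model that fits every sample. By Lemma A.9 with $m=n$ and $s=n^k$, models with this many windows define at most $\exp(n^{1+o(1)})$ relations of arity $k$. A fixed relation with error greater than $\epsilon$ fits $N$ independent examples with probability at most $e^{-\epsilon N}$. A union bound completes the proof. ∎
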